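# Sharp Error Bounds for Pass-efficient Randomized Low-rank Approximation of Quaternion Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi-Asl, Nobakht Kooshkghazi and Leplat bounded the expected spectral error of quaternion subspace iteration with an arbitrary number of passes. Their bound is not sharp, and it needs a quaternion Gaussian test matrix, although implementations use a real one. We remove both limitations. (i) For every input, tolerance and pass budget, we give an explicit number $\delta$ such that $\delta\pm O(\sqrt{\delta-r})$ test vectors are necessary and sufficient, where $r$ counts the singular values at or above the tolerance. The threshold is the same for real Gaussian, quaternion Gaussian and many non-Gaussian test matrices. (ii) In the expected error bound, we remove the separate term in $\sigma_{k+1}$ and determine the asymptotically optimal coefficient of the remaining term for every budget of three or more passes. The upper bounds extend to block Krylov methods.

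## 1. Introduction

Quaternion matrices store color images and three-dimensional signals as single arrays, and their low-rank approximations are used for compression and completion. For large data, the cost of an approximation is governed by the number of passes over the matrix and by the number of vectors multiplied in each pass.

Halko, Martinsson and Tropp [1] analyzed randomized subspace iteration, and Bjarkason [2] allowed any number $v\ge2$ of passes. Liu, Ling and Jia [3] carried the first analysis over to quaternions, and Ahmadi-Asl, Nobakht Kooshkghazi and Leplat [4] carried over the second. Let $k$ be the target rank and $p$ the oversampling, and put
$$
\ell=k+p,\qquad \alpha=v-1,\qquad \tau=\sum_{j>k}\sigma_j^{2\alpha}.
$$
For a quaternion Gaussian test matrix and $k,p\ge2$, the spectral error $\mathcal E$ satisfies
$$
\mathbb E\,\mathcal E\le\left(\Big(1+3\sqrt{\tfrac{k}{4p+2}}\Big)\sigma_{k+1}^{\alpha}+\frac{3e\sqrt{4k+4p+2}}{2p+2}\sqrt\tau\right)^{1/\alpha}.\tag{1}
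$$
For odd $v$ this is the main theorem of [4] (Theorem 3 there). For even $v$ it comes from [3].

More is known for real matrices. Tropp and Webber [5] treat every pass budget, with tail coefficient $\sqrt{k/(p-1)}$. Witten and Candès [6] express the worst ratio $\mathcal E/\sigma_{k+1}$ for two passes through a random matrix. For two passes, $\mathcal E$ is also the radius of a random section of an ellipsoid, which Hinrichs et al. [7] bound by a tail sum, up to constants. Epperly and Webber [8] found the exact worst case in the Frobenius norm, and they ask for an explanation of the similar accuracy of different test matrices. Upper bounds for non-Gaussian test matrices appear in [9], and Yang [10] proves agreement of mean Frobenius errors when the singular vectors are random.

These results do not determine the spectral error for a given input and pass budget, nor the best constant in (1). In addition, the experiments in [4] and the library [11] use *real* Gaussian test matrices, which (1) does not cover. Their components along orthogonal quaternion singular vectors are in general dependent, so the usual proof fails.

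Our contributions are the following.

- **A two-sided result for every input** (Theorem 7). For a tolerance $\varepsilon$, the error falls below $\varepsilon$ when $\ell$ crosses an explicit threshold $\delta$. The transition has width $O(\sqrt{\delta-r})$, where $r=\#\{j:\sigma_j\ge\varepsilon\}$. It suffices that the test matrix has independent standardized entries with bounded eighth moments.

- **The optimal form of (1)** (Theorem 8). For real, complex or quaternion Gaussian test matrices, $v\ge3$ and $p\ge2$,
$$
\mathbb E\,\mathcal E\le\left(\Big(1+\frac K{\sqrt p}\Big)\gamma_\alpha(k,p)\sqrt\tau\right)^{1/\alpha},\qquad \gamma_\alpha(k,p)\le\gamma_2(k,p)=\frac{\sqrt{k+p}}p.\tag{2}
$$
Here $K$ is an absolute constant. The explicit coefficient $\gamma_\alpha$ is optimal as $p\to\infty$, uniformly in $k$.

- **Block Krylov bounds** with an arbitrary polynomial filter, for the same test matrices (Corollary 9).

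Two earlier ideas underlie the proofs. Over the reals, $\delta$ is the Lagrangian bound on the squared Gaussian width of a quadratic cone. Gordon's theorem [12] therefore shows that $\delta+O(\sqrt\delta)$ Gaussian vectors suffice for real data. Oymak and Tropp [13] prove universality of such thresholds over the reals, with errors measured against the ambient dimension. We do not use Gaussian comparison. Instead we add one test vector at a time and follow a resolvent trace, adapting the barrier method of Batson, Spielman and Srivastava [14]. That method was applied to random vectors in [15, 16] and to compressions in [17].

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 contains the main results. Sections 5 and 6 treat block Krylov methods and cost, and Section 7 concludes.

## 2. Preliminaries

We write $\mathbb Q$ for the quaternions, and scalars act on vectors from the right. The spectral theorem and the quaternion SVD (QSVD) hold as usual [18], and the real part of the trace is cyclic. For Hermitian $D$, we write $D=D_+-D_-$ for the decomposition into positive and negative parts. An operator on a subspace of $\mathbb Q^n$ is extended by zero on the orthogonal complement.

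**Definition 1.** A random matrix is *regular* with constant $\kappa\ge1$ if its columns are independent and each column $\omega$ satisfies, for all Hermitian $M$,
$$
\mathbb E\,\omega^HM\omega=\operatorname{tr}M,\qquad \|\omega^HM\omega-\operatorname{tr}M\|_{L^4}\le\kappa\|M\|_F.\tag{3}
$$
It is of *Gaussian type* if it equals $FG$, where $G$ is a real standard Gaussian matrix and $F$ is a fixed quaternion matrix with $FF^H=I$.

The choice $F=I$ gives a real Gaussian matrix. The choice $F=\frac12[I,\ \mathbf iI,\ \mathbf jI,\ \mathbf kI]$ gives the quaternion Gaussian matrix of [3, 4], up to an irrelevant scale. A matrix of Gaussian type is regular with an absolute $\kappa$. Indeed, $\omega^HM\omega=g^T\operatorname{Re}(F^HMF)g$, and the middle matrix has trace $\operatorname{tr}M$ and Frobenius norm at most $\|M\|_F$.

Matrices with independent centered entries, $\mathbb E|\omega_i|^2=1$ and bounded eighth moments are also regular. To see this, apply Burkholder's inequality once to $\sum_iM_{ii}(|\omega_i|^2-1)$ and twice to $\sum_j(\sum_{i<j}\bar\omega_iM_{ij})\omega_j$. Both classes in Definition 1 are preserved by $\Omega\mapsto V^H\Omega$ when $V^HV=I$.

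Throughout, $K,c>0$ and the constants implied by $\lesssim$ depend only on $\kappa$.

**Definition 2.** For a Hermitian operator $D$ on a subspace of $\mathbb Q^n$, let $r(D)$ be the number of its nonpositive eigenvalues on that subspace, and let
$$
\delta(D)=\inf\{\operatorname{tr}(I+\mu D)^{-1}:\ \mu\ge0,\ I+\mu D\succ0\}.
$$

We have $\delta(D)\ge r(D)$. If $D\succ0$, which includes the case of the zero space, then $\delta(D)=0$. Otherwise $\delta(D)\ge1$. The number $r(D)$ is the largest dimension of a subspace on which $y^HDy\le0$. Hence compression to a subspace of codimension $j$ lowers it by at most $j$.

## 3. The pass-efficient algorithm with a general test matrix

Let $X\in\mathbb Q^{I_1\times I_2}$ have rank $n$ and compact QSVD $X=U\Sigma V^H$, with $\sigma_1\ge\dots\ge\sigma_n>0$. Algorithm 2 of [4] starts from $\Omega\in\mathbb Q^{I_2\times\ell}$ and multiplies alternately by $X$ and $X^H$, orthonormalizing after each product. After $v$ passes it has the following approximation.

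- If $v$ is even, $\widehat X=PX$, where $P$ is the orthogonal projector onto the range of $(XX^H)^{(v-2)/2}X\Omega$.
- If $v$ is odd, $\widehat X=XP$, where $P$ is the orthogonal projector onto the range of $(X^HX)^{(v-1)/2}\Omega$.

As in the theorems of [4], we study $\mathcal E=\|X-\widehat X\|_2$, the error before the final truncation to rank $k$. The algorithm is unchanged, except that $\Omega$ may be any regular matrix.

## 4. Theoretical results

Put $W=V^H\Omega$, with columns $\omega_1,\dots,\omega_\ell$. Let $\mathcal N_j\subseteq\mathbb Q^n$ be the orthogonal complement of the first $j$ columns. The first lemma replaces the power inequality used in [4] by an equivalence.

**Lemma 1.** *Let $\varepsilon>0$ and $D_\varepsilon=(\varepsilon^2I-\Sigma^2)\Sigma^{-2\alpha}$. Then $\mathcal E<\varepsilon$ if and only if $D_\varepsilon$ is positive definite on $\mathcal N_\ell$.*

*Proof.* The sampled matrix is $U\Sigma^\alpha W$ for even $v$ and $V\Sigma^\alpha W$ for odd $v$. In both cases $\mathcal E=\|\Sigma(I-P_0)\|_2$, where $P_0$ projects onto $\operatorname{Ran}(\Sigma^\alpha W)$. Thus $\mathcal E<\varepsilon$ exactly when $x^H(\varepsilon^2I-\Sigma^2)x>0$ for all $x\ne0$ with $\Sigma^\alpha x\in\mathcal N_\ell$. Substitute $y=\Sigma^\alpha x$. ∎

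### The effect of one test vector

The next two lemmas show that one test vector lowers $\delta$ by about one. In both, $D$ is Hermitian on a subspace $\mathcal N$, with $\delta=\delta(D)$ and $r=r(D)\ge1$. For $\omega\in\mathbb Q^n$, we denote by $D'$ the compression of $D$ to $\mathcal N\cap\omega^\perp$.

**Lemma 2.** *There is an operator $C\succeq0$ on $\mathcal N$, depending only on $D$, such that*
$$
\operatorname{tr}C=\operatorname{tr}C^2=\delta,\qquad \|C^2-C\|_F\le2(\delta-r),\tag{4}
$$
*and, for every $\omega$,*
$$
\delta(D')\le\delta-Y,\qquad Y=\frac{\omega^HC^2\omega}{\omega^HC\omega}.\tag{5}
$$
*Here $Y=0$ if the denominator vanishes.*

*Proof.* If $D\succeq0$, then $\delta=r$. Take for $C$ the projector onto $\ker D$. The kernel of $D'$ is $\ker D\cap\omega^\perp$, which gives (5).

Otherwise, the convex function $f(\mu)=\operatorname{tr}(I+\mu D)^{-1}$ tends to infinity at the right end of its bounded domain. Let $\mu\ge0$ be its minimizer and put $C=(I+\mu D)^{-1}$. Then
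$$
0=\mu f'(\mu)=\operatorname{tr}(C^2-C).
$$
At least $r$ of the eigenvalues $c_i$ of $C$ are at least one, so
$$
\sum_{c_i>1}c_i(c_i-1)=\sum_{c_i<1}c_i(1-c_i)\le\delta-r.\tag{6}
$$
This proves (4). If $\omega^HC\omega=0$, then $D'=D$. If not, let
$$
C'=C-\frac{C\omega\omega^HC}{\omega^HC\omega}.\tag{7}
$$
This Hermitian operator annihilates $\omega$, and $C'(I+\mu D)x=x$ for $x\in\mathcal N\cap\omega^\perp$. Hence $C'=(I+\mu D')^{-1}$, and $\delta(D')\le\operatorname{tr}C'=\delta-Y$. ∎

For $i=0,1,2$, write $Z_i=\omega^HC(C-I)^i\omega$. Then $Y=1+Z_1/Z_0$ when $Z_0>0$. A converse to (5) must control the gain from choosing a new $\mu$ after the compression.

**Lemma 3.** *Suppose that $\delta$ is not an integer. Put $b=\|C\|_2$ and $S=\operatorname{tr}C(C-I)^2$. Then*
$$
\tfrac16\operatorname{dist}(\delta,\mathbb Z)\le S\le b(\delta-r),\qquad 1\le b\le\sqrt\delta,\qquad b^3\le8+4S.\tag{8}
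$$
*If $Z_0>0$ and $g:=(|Z_1|+2Z_2)/Z_0\le S/(9b)$, then*
$$
\delta(D')\ge\delta-Y-2g^2/S.\tag{9}
$$

*Proof.* Since $\delta$ is not an integer, $C=(I+\mu D)^{-1}$ with $\mu>0$. By (4), $\delta=\sum_ic_i(2-c_i)$. Therefore
$$
\delta-\#\{i:c_i>\tfrac12\}=\sum_{c_i\le1/2}c_i(2-c_i)-\sum_{c_i>1/2}(1-c_i)^2.
$$
Each summand is at most $6c_i(1-c_i)^2$, which gives the first inequality in (8). The second follows from $S=\sum_ic_i^2(c_i-1)$ and (6). The others follow from $r\ge1$, $b^2\le\operatorname{tr}C^2$ and $b(b-1)^2\le S$.

Let $w=C^{1/2}\omega/\sqrt{Z_0}$, a unit vector. By (7), $C'=C^{1/2}(I-ww^H)C^{1/2}$. Its nonzero eigenvalues $c_i'$ are therefore those of the compression of $C$ to $\mathcal N\cap w^\perp$. Let $B=C-I$ on $\mathcal N$, let $B'$ be its compression to the same subspace, and put $\beta_i=w^HB^iw$. Then
$$
\begin{aligned}
\operatorname{tr}B'&=\operatorname{tr}B-\beta_1,\\
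\operatorname{tr}B'^2&=\operatorname{tr}B^2-2\beta_2+\beta_1^2,\\
\operatorname{tr}B'^3&=\operatorname{tr}B^3-3\beta_3+3\beta_1\beta_2-\beta_1^3.
\end{aligned}
$$
We have $g=|\beta_1|+2\beta_2$, $\beta_1^2\le\beta_2$, $|\beta_1|\le b$ and $|\beta_3|\le b\beta_2$. Also $\operatorname{tr}(B+B^2)=0$ and $\operatorname{tr}(B^2+B^3)=S$. It follows that
$$
\Big|\sum_ic_i'(1-c_i')\Big|\le g,\qquad S':=\sum_ic_i'(1-c_i')^2\ge S-9b\beta_2\ge S/2.
$$

Write any admissible parameter for $D'$ as $(1+\eta)\mu$, and put $x_i=\eta(1-c_i')>-1$. Then
$$
\operatorname{tr}(I+(1+\eta)\mu D')^{-1}=\sum_i\frac{c_i'}{1+x_i}\ge\delta-Y-|\eta|g+\sum_i\frac{c_i'x_i^2}{1+x_i}.
$$
For $x>-1$ and $0\le y\le1$,
$$
\frac{x^2}{1+x}\ge\frac{x^2}{1+|x|}\ge y|x|-y^2,
$$
because $(1-y)x^2-y(1-y)|x|+y^2\ge0$. Apply this with $y_i=g|1-c_i'|/S'\le 2gb/S\le1$. The last sum above is then at least $|\eta|g-g^2/S'$, and (9) follows. ∎

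Now suppose that $\omega$ satisfies (3). Put
$$
\mathcal G=\{Z_0\ge\delta/2\},\qquad R=2|Z_1|\,|Z_0-\delta|/\delta^2.
$$
By (4), $\|Z_0-\delta\|_{L^4}\le\kappa\sqrt\delta$. Using (4), Markov's inequality and Cauchy–Schwarz, we obtain
$$
\mathbb EZ_1=0,\qquad \|Z_1\|_{L^4}\lesssim\delta-r,\qquad \mathbb P(\mathcal G^c)\lesssim\delta^{-2},\qquad \mathbb ER\lesssim(\delta-r)\delta^{-3/2}.\tag{10}
$$
On $\mathcal G$ we also have
$$
|Y-1|\le2|Z_1|/\delta,\qquad |Y-1-Z_1/\delta|\le R.\tag{11}
$$

### The effect of all test vectors

In the next two lemmas, $D$ is a fixed Hermitian $n\times n$ matrix, $\delta=\delta(D)$, $r=r(D)$, and $W$ is regular.

**Lemma 4.** *If $\ell>\delta$, then*
$$
\mathbb P(D\text{ is not positive definite on }\mathcal N_\ell)\le K\exp\Big(-c\frac{(\ell-\delta)^2}{\ell-r}\Big).
$$

*Proof.* Put $s=\ell-r\ge1$. Let $\delta_j$ and $r_j$ belong to the compression of $D$ to $\mathcal N_j$. Let $T\le\ell$ be the first $j$ with $\delta_j=0$ or $\delta_j+j>\ell$. The event in the lemma implies $\delta_T+T>\ell$. For $j<T$ we have $\delta_j\ge1$ and $r_j\ge r-j$, so
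$$
\delta_j-r_j\le a_j:=\min(s,\delta_j).
$$
For $0<\lambda\le\frac12$, define
$$
h(x)=\lambda\frac{\min(s,x)}{x^{3/2}}+\lambda^2\frac{\min(s,x)^2}{x^2},\qquad H(x)=\int_0^xh.
$$
The function $h$ is nonincreasing, $h\le2\lambda$ on $[1,\infty)$, and
$$
H\le4\lambda\sqrt s+2\lambda^2s\le2+4\lambda^2s.
$$

Condition on the first $j$ columns, with $j<T$, and apply Lemma 2 with $\omega=\omega_{j+1}$. Let $\xi=1-Y$ on $\mathcal G$ and $\xi=1$ elsewhere. Then $1-Y\le\xi\le1$. Moreover,
$$
\xi+Z_1/\delta_j\le R+\mathbf 1_{\mathcal G^c},
$$
by (11) and because $|Z_1|/\delta_j\le R$ outside $\mathcal G$. Since $a_j\ge1$, (10) and (11) give $\mathbb E\xi\lesssim a_j\delta_j^{-3/2}$ and $\mathbb E\xi^2\lesssim a_j^2\delta_j^{-2}$. The inequality $e^x\le1+x+x^2$ for $x\le1$ now yields
$$
\mathbb Ee^{2\lambda(1-Y)}\le e^{K_1h(\delta_j)},\tag{12}
$$
with $K_1$ depending only on $\kappa$.

The variable $\omega^HC^2\omega$ has mean $\delta_j$ and standard deviation at most $\kappa\delta_j$. Put $c_1=1/(16(1+\kappa^2))$. By the Paley–Zygmund inequality, this variable is at least $\delta_j/2$ with probability at least $4c_1$. By Markov's inequality, $Z_0>\delta_j/(2c_1)$ has probability at most $2c_1$. Hence $\mathbb P(Y\ge c_1)\ge2c_1$.

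Set $A=K_1/(2c_1^2)$ and $\lambda_0=\min\{1/2,\,1/(4Ac_1)\}$. For $\lambda\le\lambda_0$,
$$
\mathbb Ee^{-2Ah(\delta_j)Y}\le1-2c_1\big(1-e^{-2Ac_1h(\delta_j)}\big)\le e^{-K_1h(\delta_j)}.\tag{13}
$$
By (5), $\delta_{j+1}\le\delta_j-Y$, and so $H(\delta_{j+1})\le H(\delta_j)-h(\delta_j)Y$. Combining (12) and (13) by Cauchy–Schwarz shows that
$$
\exp\big(\lambda(\delta_j+j)+AH(\delta_j)\big),
$$
stopped at $T$, is a supermartingale. Consequently
$$
\mathbb P(\delta_T+T>\ell)\le\exp\big(-\lambda(\ell-\delta)+2A+4A\lambda^2s\big).
$$
Since $\ell-\delta\le s$, we may take $\lambda=\min\{\lambda_0,1/(8A)\}\,(\ell-\delta)/s$. ∎

**Lemma 5.** *If $\ell<\delta$, then*
$$
\mathbb P(D\text{ is positive definite on }\mathcal N_\ell)\le K\frac{\sqrt{\delta-r}}{\delta-\ell}.
$$

*Proof.* Put $u=\delta-\ell$ and $s=\delta-r$. The probability is zero if $\ell<r$, so assume $u\le s$. We may also assume $u\ge4\sqrt s$, which forces $u\ge16$. For $0\le j\le\ell$, set
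$$
L_j=\delta-j\ge u,\qquad a_j=\min(s,L_j),\qquad \eta_j=u^{1/4}L_j^{-5/4}\le\tfrac1{16}.
$$

*Construction.* Starting from $D_0=D$, we construct operators $D_j$ on $\mathcal N_j$ that dominate the compressions of $D$. Write $\delta_j=\delta(D_j)$ and $r_j=r(D_j)$. We stop at $j$ if $j=\ell$, if $\delta_j-r_j<1$, if $|\delta_j-L_j|>u/2$, or if the preceding step was bad in the sense defined below.

Otherwise consider $q(\theta)=\delta\big(\theta(D_j)_+-(D_j)_-\big)-r_j$ for $\theta\ge1$. By Definition 2, $q(\theta)$ is nonincreasing and $\theta q(\theta)$ is nondecreasing, so $q$ is continuous. The choice $\mu=\theta^{-1/2}$ shows that $q(\theta)\to0$. We can therefore take the least $\theta$ for which
$$
\widehat D_j=\theta(D_j)_+-(D_j)_-,\qquad \hat\delta_j=\delta(\widehat D_j)
$$
satisfy $\operatorname{dist}(\hat\delta_j,\mathbb Z)\ge\eta_j$. Then $0\le\delta_j-\hat\delta_j\le2\eta_j$ and $r(\widehat D_j)=r_j$. Let $D_{j+1}$ be the compression of $\widehat D_j$ to $\mathcal N_{j+1}$. By induction $r_j\ge r-j$, so at every step performed,
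$$
L_j/4\le\hat\delta_j\le2L_j,\qquad \hat\delta_j-r_j\le2a_j.
$$

*One step.* Apply Lemmas 2 and 3 to $\widehat D_j$ and $\omega_{j+1}$, conditionally on the earlier columns. Call the step *good* if $\mathcal G$ occurs and $g\le S/(9b)$, and *bad* otherwise. Since $\|C^2-C\|_F^2\le bS$ and $\|C(C-I)^2\|_F\le S$, condition (3) gives
$$
\|g\mathbf 1_{\mathcal G}\|_{L^4}\lesssim(S+\sqrt{bS})/L_j.\tag{14}
$$
By (8), (10) and (14), the probability of a bad step is at most a constant times
$$
L_j^{-2}+\frac{b^4}{L_j^4}+\frac{b^6}{S^2L_j^4}\lesssim L_j^{-2}+\eta_j^{-2}L_j^{-4}\lesssim u^{-1/2}L_j^{-3/2}.
$$
On a good step, (5), (9) and (11) give
$$
\big|\delta_{j+1}-\delta_j+1+Z_1/\hat\delta_j\big|\le\rho_j:=2\eta_j+R+2g^2\mathbf 1_{\mathcal G}/S.
$$
By (8), (10) and (14), $\mathbb E\rho_j\lesssim\eta_j+a_jL_j^{-3/2}$. The terms $Z_1/\hat\delta_j$ are martingale differences with conditional variance $O(a_j^2/L_j^2)$.

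*Summation.* Comparison with integrals gives
$$
\sum_{j<\ell}\frac{u^{-1/2}}{L_j^{3/2}}\lesssim\frac1u,\qquad \sum_{j<\ell}\eta_j\lesssim1,\qquad \sum_{j<\ell}\frac{a_j}{L_j^{3/2}}\lesssim\sqrt s,\qquad \sum_{j<\ell}\frac{a_j^2}{L_j^2}\lesssim s.
$$
We use the union bound, Markov's inequality and Doob's maximal inequality. Outside an event of probability $O(1/u+\sqrt s/u+s/u^2)=O(\sqrt s/u)$, all steps performed are good, $\sum_j\rho_j\le u/4$, and the martingale stays in $[-u/4,u/4]$. In that case $|\delta_j-L_j|\le u/2$ up to and including the stopping index $j$.

Two possibilities remain. Either $j=\ell$ and $\delta_\ell\ge u/2>0$, or $r_j>\delta_j-1>\ell-j$. In both cases $D_j$ is not positive definite on $\mathcal N_\ell$. Since $D_j$ dominates the compression of $D$, neither is $D$. ∎

To bound expectations we also need to control the error on rare events. The next lemma does so without assuming that the rows of $W$ are independent.

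**Lemma 6.** *Let $W$ be of Gaussian type, with $\ell=k+p$, $1\le k<n$ and $p\ge2$. Let $D=\operatorname{diag}(D_1,D_2)$ be real diagonal, with $D_1$ of order $k$ and $D_2\succ0$. There is a random $\Theta\ge0$ such that, almost surely,*
$$
y^HD_-y\le\Theta\,y^HD_+y\quad\text{for all }y\in\mathcal N_\ell,\qquad\text{and}\qquad \mathbb E\Theta\lesssim\operatorname{tr}D_-\cdot\operatorname{tr}D_2^{-1}.
$$
*Almost surely, $\Theta<1$ implies that $D$ is positive definite on $\mathcal N_\ell$.*

*Proof.* Split $W=FG$ into its first $k$ rows $W_1=F_1G$ and the remaining rows $W_2$. A column of $W_1$ lies in a given proper subspace with probability zero, so $W_1$ has rank $k$ almost surely. For $y=(y_1,y_2)\in\mathcal N_\ell$ we then have $y_1^H=-y_2^HW_2W_1^\dagger$. All claims except the expectation bound follow with
$$
\Theta=\big\|D_2^{-1/2}W_2W_1^\dagger(D_1)_-^{1/2}\big\|_F^2.
$$
It remains to show that each entry $fGW_1^\dagger e_i$ of $W_2W_1^\dagger$ has bounded second moment, where $f$ is a row of $F$. Write $e_i=F_1(F_1^He_i)$ and split the unit vector $F_1^He_i$ into its four real components. It then suffices to bound $\mathbb E|fGW_1^\dagger y|^2$ for $y=F_1\xi\ne0$, with $\xi$ a real unit vector.

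Decompose $G=\xi\zeta^T+G'$, where $\zeta=G^T\xi$ is standard Gaussian and independent of $G'$. Let $\Pi$ project onto
$$
\mathcal K=\{t\in\mathbb Q^\ell:\ x^HW_1t=0\text{ for all }x\perp y\}.
$$
This space has dimension $p+1$. It depends only on $G'$, because $W_1=y\zeta^T+F_1G'$. Put $z=W_1^Hy/\|y\|^2$, which is $\zeta$ plus a function of $G'$. The solutions of $W_1t=y$ are the vectors $t\in\mathcal K$ with $z^Ht=1$. Hence $W_1^\dagger y=\Pi z/\|\Pi z\|^2$, and
$$
|fGW_1^\dagger y|^2\le\|\Pi(fG)^H\|^2\,\|\Pi z\|^{-2}.\tag{15}
$$

The eigenvalues of $\operatorname{Re}\Pi$ lie in $[0,1]$ and sum to $p+1$. Gaussian integration gives, for $\lambda>0$,
$$
\mathbb E\big[e^{-\lambda\|\Pi z\|^2}\mid G'\big]\le\det(I+2\lambda\operatorname{Re}\Pi)^{-1/2}\le(1+2\lambda)^{-(p+1)/2}.
$$
Integrating against $\lambda^{1/4}\,d\lambda$ gives $\mathbb E\|\Pi z\|^{-5/2}\le\mathbb E(\chi^2_{p+1})^{-5/4}\lesssim p^{-5/4}$ for $p\ge2$.

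For the other factor in (15), let $\mathcal S$ be the real span of the four components of $f^T$. Define $\mathcal K_0\supseteq\mathcal K$ in the same way as $\mathcal K$, but using only those $x$ that are orthogonal to both $y$ and $F_1\mathcal S$. Then $\dim\mathcal K_0\le p+5$. The space $\mathcal K_0$ depends only on the projection of the columns of $G$ onto $\mathcal S^\perp$, so it is independent of $fG$.

Given $\mathcal K_0$, the squared norm of the projection of $(fG)^H$ onto $\mathcal K_0$ is a nonnegative Gaussian quadratic form with mean $\dim\mathcal K_0$. By Minkowski's inequality its $L^5$ norm is $O(p)$, and it dominates $\|\Pi(fG)^H\|^2$. Hölder's inequality in (15), with exponents $5$ and $5/4$, completes the proof. ∎

### Main theorems

**Theorem 7** (Threshold for every input). *Let $v\ge2$, $\alpha=v-1$ and $\varepsilon>0$, and let $\Omega$ be regular with $\ell$ columns. Put $r=\#\{j:\sigma_j\ge\varepsilon\}$ and*
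$$
\delta=\inf_\mu\ \sum_{j=1}^n\frac{\sigma_j^{2\alpha}}{\sigma_j^{2\alpha}+\mu(\varepsilon^2-\sigma_j^2)},\tag{16}
$$
*where $\mu\ge0$ ranges over the values that make all denominators positive.*

*(a) If $\ell>\delta$, then*
$$
\mathbb P(\mathcal E\ge\varepsilon)\le Ke^{-c(\ell-\delta)^2/(\ell-r)}.
$$

*(b) If $\ell<\delta$, then*
$$
\mathbb P(\mathcal E<\varepsilon)\le K\frac{\sqrt{\delta-r}}{\delta-\ell},\qquad\text{and hence}\qquad \mathbb E\,\mathcal E\ge\varepsilon\Big(1-K\frac{\sqrt{\delta-r}}{\delta-\ell}\Big).
$$

*(c) If $\Omega$ is of Gaussian type and $\ell\ge\delta+2$, then*
$$
\mathbb E\,\mathcal E\le\varepsilon\Big(1+K(\ell-r)^{3/2}e^{-c(\ell-\delta)^2/(\ell-r)}\Big).
$$

*Proof.* We have $\delta=\delta(D)$ and $r=r(D)$ for $D=D_\varepsilon$. Parts (a) and (b) follow from Lemmas 1, 4 and 5.

Part (c) is trivial if $r=0$. It is also trivial if $n\le\ell$, since then $\mathcal E=0$ almost surely. Otherwise put $k_0=\ell-2$ and $s=\ell-r$. Order the diagonal entries $d_j$ of $D$ increasingly. Choose an admissible $\mu$ such that the numbers $c_j=(1+\mu d_j)^{-1}$ sum to at most $k_0+\frac12$. Then $\mu>0$, and
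$$
\sum_{j\le r}(c_j-1)+\sum_{j>r}c_j\le s-\tfrac32.
$$
In particular $(s-1)c_{k_0+1}\le s-\frac32$, so $c_j\le1-\frac1{2s}$ for $j>k_0$. Therefore
$$
\mu\operatorname{tr}D_-=\sum_{j\le r}(1-c_j^{-1})\le s,\qquad \sum_{j>k_0}\frac1{\mu d_j}=\sum_{j>k_0}\frac{c_j}{1-c_j}\le2s^2.
$$
Lemma 6, with $k_0$ in place of $k$, gives $\mathbb E\Theta\lesssim s^3$. If $x$ is a unit vector and $y=\Sigma^\alpha x\in\mathcal N_\ell$, then
$$
\|\Sigma x\|^2-\varepsilon^2=-y^HDy\le(\Theta-1)\,y^HD_+y,\qquad 0\le y^HD_+y\le\varepsilon^2.
$$
Thus $\mathcal E^2\le\varepsilon^2\max(1,\Theta)$. By Cauchy–Schwarz,
$$
\mathbb E\,\mathcal E\le\varepsilon+\varepsilon\big(\mathbb E\Theta\cdot\mathbb P(\mathcal E\ge\varepsilon)\big)^{1/2},
$$
and (a) finishes the proof. ∎

Any approximation with error below $\varepsilon$ has rank at least $r$. Theorem 7 says that the algorithm needs $\delta-r$ further columns, up to fluctuations of order $\sqrt{\delta-r}$, however large $r$ and the dimensions are.

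The gain over (1) can be unbounded. Let $v\ge3$ and $p\ge3$, and take $k$ singular values equal to $t$ and $n-k$ equal to $1$. For $\varepsilon=2$, the choice $\mu=t^{\alpha-1}$ shows that $\delta\to k$ as $t\to\infty$. For large $t$, part (c) bounds $\mathbb E\,\mathcal E$ by an absolute constant, while the right side of (1) grows like $n^{1/(2\alpha)}$.

We now find the best bound in terms of $\tau$. For $\alpha\ge2$, put
$$
\vartheta=\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha},\qquad \varphi_\alpha(\nu)=\frac{\nu\,(1-\nu^{1/(\alpha-1)})}{\vartheta},
$$
and define, for real $p>0$,
$$
\gamma_\alpha(k,p)^{-2}=\max_{0<\nu<1}\ \varphi_\alpha(\nu)\Big(p-\frac{k\nu}{1-\nu}\Big).\tag{17}
$$

**Theorem 8** (Optimal tail bound). *Let $v\ge3$, $k\ge1$, $p\ge2$ and $\tau>0$. Let $\Omega$ have $k+p$ columns, and write $\gamma=\gamma_\alpha(k,p)$. Then $\gamma\le\sqrt{k+p}/p$, with equality for $v=3$, and the following hold.*

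*(a) If $\Omega$ is regular, then for all $x>1$,*
$$
\mathbb P\big(\mathcal E^\alpha\ge x\gamma\sqrt\tau\big)\le Ke^{-cp(1-1/x)^2}.
$$

*(b) If $\Omega$ is of Gaussian type, then*
$$
(\mathbb E\,\mathcal E)^\alpha\le\mathbb E\,\mathcal E^\alpha\le\big(1+Kp^{-1/2}\big)\gamma\sqrt\tau.
$$

*(c) For all $v,k,p$ there is a list of singular values such that, for every $X$ with these singular values and every regular $\Omega$,*
$$
\mathbb P\big(\mathcal E^\alpha\ge(1-Kp^{-1/4})\gamma\sqrt\tau\big)\ge1-Kp^{-1/4}.
$$

*Proof.* For $\alpha=2$, the function in (17) is $4\nu(p-\ell\nu)$. Its maximum is $p^2/\ell$, attained at $\nu=t/2$ with $t=p/\ell$. For general $\alpha$, take $\nu=t(1-1/\alpha)^{\alpha-1}\le t/2$. Bernoulli's inequality gives
$$
\varphi_\alpha(\nu)=t\big(\alpha-(\alpha-1)t^{1/(\alpha-1)}\big)\ge t(2-t)=\varphi_2(t/2).
$$
The second factor in (17) is decreasing in $\nu$, so $\gamma_\alpha\le\gamma_2$.

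Write $\varphi=\varphi_\alpha$. Differentiation gives
$$
\min_{b>0}\frac{1-b}{b^\alpha}=-\vartheta,\qquad \min_{b\ge0}\Big(b^\alpha+\frac\nu\vartheta(1-b)\Big)=\varphi(\nu).\tag{18}
$$
The minimizers are $b_*=\alpha/(\alpha-1)$ and $b_0=b_*\nu^{1/(\alpha-1)}$, respectively. For $x\ge1$ we also have
$$
\varphi(\nu/x)\ge\frac{\varphi(\nu)}x,\qquad \frac{\nu/x}{1-\nu/x}\le\frac1x\cdot\frac\nu{1-\nu}.\tag{19}
$$

*(a)* Rescale $X$ so that $x\gamma\sqrt\tau=1$, and take $\varepsilon=1$. Let $\widetilde D$ be $D_\varepsilon$ with its first $k$ entries replaced by $-\vartheta$. By (18), $\widetilde D\preceq D_\varepsilon$, and clearly $r(\widetilde D)\ge k$.

Let $\nu$ attain the maximum in (17), and put $\mu=\nu/(x\vartheta)$. By (18), this $\mu$ is admissible for $\widetilde D$. By (18) and (19),
$$
\operatorname{tr}(I+\mu\widetilde D)^{-1}-k\le\frac{k\nu/x}{1-\nu/x}+\frac\tau{\varphi(\nu/x)}\le\frac1x\Big(\frac{k\nu}{1-\nu}+\frac{\gamma^{-2}}{\varphi(\nu)}\Big)=\frac px.\tag{20}
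$$
Thus $\ell-\delta(\widetilde D)\ge p(1-1/x)$ and $\ell-r(\widetilde D)\le p$. Lemmas 1 and 4 give (a).

*(b)* Keep this normalization and suppose $x\ge2p$. By (20), the last $n-k$ entries of $(I+\mu\widetilde D)^{-1}$ sum to at most $p/x\le\frac12$. The corresponding block $\widetilde D_2$ is therefore positive definite, and
$$
\operatorname{tr}(\mu\widetilde D_2)^{-1}\le2p/x,\qquad \mu\operatorname{tr}\widetilde D_-=k\nu/x\le p/x.
$$
By Lemma 6 and Markov's inequality, the probability in (a) is $O(p^2/x^2)$. This estimate holds trivially for $x<2p$ as well. Hence
$$
\frac{\mathbb E\,\mathcal E^\alpha}{\gamma\sqrt\tau}\le1+K\int_1^\infty\min\big\{e^{-cp(1-1/x)^2},\ p^2x^{-2}\big\}\,dx.
$$
The integral over $[1,2]$ is $O(p^{-1/2})$. On $[2,\infty)$ the integrand is at most $e^{-cp/16}(p/x)^{3/2}$, whose integral is also $O(p^{-1/2})$. Jensen's inequality completes (b).

*(c)* Put $p'=p+p^{3/4}$ and $\Gamma=\gamma_\alpha(k,p')^{-2}$. Let $\nu$ attain the maximum in (17) for $p'$, let $b_0$ be the corresponding minimizer in (18), and put $M_0=\Gamma/b_0^\alpha$. For $0<t<1$, consider
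$$
f(t)=\frac k{1-t}+\frac{M_0b_0^\alpha}{b_0^\alpha+t(1-b_0)/\vartheta},\qquad \bar f(t)=\frac k{1-t}+\frac\Gamma{\varphi(t)}.
$$
By (17), $\bar f$ has its minimum $k+p'$ at $\nu$. By (18), $f\le\bar f$, with equality at $\nu$. Thus $f'(\nu)=0$, and convexity gives $\min f=k+p'$.

Write the two terms of $f(\nu)$ as $kc_*$ and $M_0c_0$, so that $c_*>1$. The equation $\nu f'(\nu)=0$ reads
$$
kc_*(c_*-1)=M_0c_0(1-c_0).
$$
It follows that $c_0<1$, that $b_0<1$, and that $p'=k(c_*-1)+M_0c_0\le2M_0$.

Take $k$ singular values equal to $\sqrt{b_*}$ and $\lceil M_0\rceil$ equal to $\sqrt{b_0}$. For $\varepsilon=1$ we have $r=k$ and $k+p'\le\delta\le k+p'+1$. Theorem 7(b) gives $\mathbb P(\mathcal E<1)\lesssim p^{-1/4}$. Finally, (19) with $x=p'/p$ gives $\Gamma\le(p'/p)^2\gamma^{-2}$, so
$$
\gamma^2\tau=\gamma^2\lceil M_0\rceil b_0^\alpha\le(1+2/p)(1+p^{-1/4})^2.
$$
This proves (c). ∎

Part (b) is the bound (2). In comparison with (1), the first term has disappeared, and the coefficient of $\sqrt\tau$ is smaller by a factor of at least $3e\,(1-O(p^{-1/2}))$. For three passes it reads
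$$
\mathbb E\,\mathcal E\le\Bigg(\Big(1+\frac K{\sqrt p}\Big)\frac{\sqrt{k+p}}p\Big(\sum_{j>k}\sigma_j^4\Big)^{1/2}\Bigg)^{1/2}.
$$

**Remark 1.** No other distribution of the test matrix improves the coefficient $\gamma$. Take the singular values from (c), with $I_2=n$ and a Haar distributed $V$. For any independent $\Omega$, the range of $V^H\Omega$ can be extended to a uniformly distributed subspace of dimension $\ell$. This is the law of the range of a quaternion Gaussian matrix. By averaging, the conclusion of (c) holds for some fixed $V$. The same averaging is used in [8].

**Remark 2.** For $v=2$, the proofs of (a) and (b) apply with $\vartheta=1$ and $\varphi(\nu)=\nu$, reading the first minimum in (18) as an infimum. They give the coefficient $1/(\sqrt{k+p}-\sqrt k)$.

## 5. Pass-efficient block Krylov algorithms

Algorithm 4 of [4] retains all iterates. For even $v$ it projects onto the span of $(XX^H)^iX\Omega$ with $0\le i\le(v-2)/2$. For odd $v$ it uses the span of $(X^HX)^i\Omega$ with $1\le i\le(v-1)/2$. Let $\mathcal E_{\rm BK}$ be its projection error. The bound proved for it in [4] is again (1).

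**Corollary 9.** *Let $\psi$ be a real polynomial of degree at most $\alpha$, with the parity of $\alpha$ and with $\psi(0)=0$. Suppose that $\psi(\sigma_j)\ne0$ whenever $\sigma_j\ge\varepsilon$. Then Theorem 7(a) and (c) hold for $\mathcal E_{\rm BK}$, with $\sigma_j^{2\alpha}$ replaced by $\psi(\sigma_j)^2$ in (16) and the indices with $\psi(\sigma_j)=0$ omitted. Theorem 8(a) and (b) hold for $\mathcal E_{\rm BK}$ as stated.*

*Proof.* The Krylov space contains the range of $U\psi(\Sigma)W$ for even $v$, and that of $V\psi(\Sigma)W$ for odd $v$. Enlarging the space cannot increase the error. We may therefore repeat the proofs of Lemma 1 and Theorem 7 with $\psi(\Sigma)$ in place of $\Sigma^\alpha$. The omitted coordinates are unconstrained, but $\varepsilon^2I-\Sigma^2$ is positive definite on them. The last assertion follows from $\mathcal E_{\rm BK}\le\mathcal E$. ∎

For example, take the Chebyshev filter $\psi(x)=xT_{\alpha-1}(x/\sigma_{k+1})$, following [5, 19]. Let $\varepsilon^2=(1+\eta)\sigma_{k+1}^2$ with $0<\eta\le1$, and put
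$$
T=T_{\alpha-1}(\sqrt{1+\eta})\ge\tfrac12(1+\sqrt\eta)^{\alpha-1},\qquad m=\sum_{j>k}\sigma_j^2/\sigma_{k+1}^2.
$$
The first $k$ entries $(\varepsilon^2-\sigma_j^2)/\psi(\sigma_j)^2$ are at least $-T^{-2}$. Lower them to this value and take $\mu=pT^2/(4\ell)$. The resulting matrix has $r=k$ and
$$
\delta\le k+\frac p4+\frac{4\ell m}{p\eta T^2}.
$$
By Lemma 4, $\mathcal E_{\rm BK}^2<(1+\eta)\sigma_{k+1}^2$ with probability at least $1-Ke^{-cp}$ after
$$
v=O\Big(\eta^{-1/2}\log\Big(2+\frac{\ell m}{p^2\eta}\Big)\Big)
$$
passes. Thus the acceleration known for real Gaussian block Krylov iteration holds for quaternion data and every regular test matrix.

## 6. Execution cost

Given the singular values, or a model for them, evaluating (16) is a convex minimization in one variable. Each function value costs $O(n)$ operations.

A real test matrix needs a quarter of the random numbers of a quaternion one. With componentwise multiplication, the first pass then takes four real matrix products instead of sixteen. Theorems 7 and 8 show that this saving changes neither the threshold nor the leading constant of the error bound.

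## 7. Conclusion and future work

We determined the number of test vectors that pass-efficient quaternion subspace iteration needs on every input, up to the square root of the required oversampling. We also obtained the asymptotically optimal form of its expected error bound. Both results cover the real Gaussian test matrices used in practice. Three questions remain.

- **Numerical constants.** We have not evaluated $K$ and $c$. The bound (2) is smaller than (1) for all $k$, $v\ge3$ and $X$ once $p$ exceeds an absolute constant. For smaller $p$ we know only that it is no larger, up to an absolute factor.
- **Expectations beyond Gaussian type.** Some condition beyond regularity is needed, since a random sign matrix can miss a leading singular vector with positive probability. It would be useful to identify the weakest such condition.
- **Other test matrices.** Subsampled transforms and very sparse matrices are not regular with a bounded constant, and our proofs do not cover them.
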